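\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\norm}[1]{\|#1\|}
\def\tp{\intercal}
\def\X{\mathbf{X}}
\def\Y{\mathbf{Y}}
\def\x{\mathbf{x}}
\def\bs{\mathbf{s}}
\def\bg{\mathbf{g}}
\def\bh{\mathbf{h}}
\def\be{\mathbf{e}}
\def\one{\mathbf{1}}
\def\bPsi{\mathbf{\Psi}}
\def\Koop{\mathcal{K}}
\def\Fc{\mathcal{F}}
\def\Dc{\mathcal{D}}
\def\Mc{\mathcal{M}}
\def\Sc{\mathcal{S}}
\def\tN{{\tilde N}}
\def\pop{\mathrm{pop}}

\title{Detecting Koopman Invariant Subspaces\\ via a Single Drift Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear model of a nonlinear system is exact when its observables span a Koopman invariant subspace. Hong, Li, Colbrook, and Lyu proved that PageRank and personalized PageRank, applied to a normalized Extended Dynamic Mode Decomposition matrix, detect exactly or nearly invariant sets of observables under explicit conditions. We give a short proof of their detection theorem. It consists of checking one entrywise inequality for an explicit test vector and averaging it against the PageRank vector. The same inequality covers both rankings and needs no perturbation theory or block inversion. It allows twice the leakage of the original statement, and for personalized PageRank the resulting constant is optimal. As a supplement, we derive their finite-sample theorem, with a smaller constant, from a general concentration inequality.
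\end{abstract}

\section{Introduction}\label{sec:intro}

A nonlinear system $\x_{k+1}=\mathbf F(\x_k)$ acts linearly on functions of its state through the Koopman operator $\Koop f=f\circ\mathbf F$~\cite{koopman}. Extended Dynamic Mode Decomposition (EDMD)~\cite{williams} fits a matrix to this action on a finite \emph{dictionary} of functions, called \emph{observables}. The fit is exact if the dictionary spans a $\Koop$-invariant subspace. A large dictionary seldom does, but one of its subsets may, and one would like to find that subset from data.

\paragraph{The detection problem.}
Hong, Li, Colbrook, and Lyu~\cite{hlcl} turn the EDMD matrix into a Markov chain and keep the observables with the largest PageRank (PR) or personalized PageRank (PPR) scores. Their main result~\cite[Theorem~3]{hlcl} says that a target set is recovered if the one-step probability of leaving it, its \emph{leakage}, is below an explicit threshold.

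Their proof, the only one we know of, passes through an auxiliary chain with the leakage removed. It computes the block resolvent of that chain, derives formulas for its score gaps, bounds these separately for PR and PPR, and returns to the original chain by a perturbation estimate. This takes six lemmas~\cite[Lemmas~5, 10, 11, 13--15]{hlcl}. The exactly invariant case also uses a Schur complement calculation.

\paragraph{Our approach.}
Detection depends only on the signs of certain linear functions of the score vector. We bound those functions directly, by multiplying the stationary equation of the original chain by a test vector. The score vector is never computed or compared with another one. The two thresholds arise by averaging the same test vector over the two teleportation distributions.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=0.6cm]
\item \textbf{A short proof of detection.} One inequality (Lemma~\ref{lem:drift}) replaces the six lemmas, and a left inverse replaces the Schur complement. The complete proof of the detection theorem (Theorem~\ref{thm:detection}) is in Appendix~\ref{app:proofs} and uses only elementary matrix algebra.
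\item \textbf{An optimal PPR constant.} The proof doubles both thresholds and shows that each target observable outscores all the non-target observables \emph{combined}. The PPR constant cannot be improved (Appendix~\ref{app:example}).
\item \textbf{Finite-sample guarantees.} Independently of the main proof, we recover the end-to-end bound~\cite[Theorem~4]{hlcl} without quoting an EDMD error estimate (Theorem~\ref{thm:finite}).
\end{enumerate}

\subsection{Related work}

\paragraph{Koopman invariant subspaces and EDMD.}
The algorithm, the form of the thresholds, and the original versions of all three theorems below are due to~\cite{hlcl}. Other methods search among linear combinations of observables, using subspace decomposition~\cite{haseli}, principal angles~\cite{conradie}, or intersections with forward images~\cite{chen}. Convergence of EDMD is studied in~\cite{korda}, and rates are given in~\cite{llamazares,fassler}, among others. The finite-sample argument of~\cite{hlcl} quotes a bound from~\cite{llamazares}. We use instead the usual residual identity for least squares with random design (see, e.g.,~\cite{hsu}), one column at a time. Fassler et al.~\cite{fassler} also split EDMD into separate regression problems.

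\paragraph{PageRank and drift inequalities.}
PR and PPR were introduced in~\cite{page,haveliwala}. On undirected graphs, Andersen, Chung, and Lang~\cite{acl} bound the PPR mass that escapes a set, and K{\l}opotek et al.~\cite{klopotek} obtain such bounds by balancing flows. Zhu, Lattanzi, and Mirrokni~\cite{zhu} compare PPR with the walk restricted to the set. Avrachenkov, Litvak, and Pham~\cite{alp} bound the mass of a transient block by expressions of the same form as our constant $c$ in~\eqref{eq:test}. De Kerchove, Ninove, and Van Dooren~\cite{kerchove} study the score of a set through a column vector of discounted visit counts.

Bounding a stationary expectation by a test function with a drift inequality is a classical Markov chain technique; see Glynn and Zeevi~\cite{glynn}. We use its discounted form. What we add is the particular test vector, which treats the target and its complement at once.

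\section{Algorithm}\label{sec:algorithm}

We recall the setting and the selection rule of~\cite{hlcl}. Inequalities between vectors are entrywise, and $\norm{\cdot}_\infty$ is the largest absolute row sum of a matrix.

\paragraph{Koopman operator and EDMD.}
Let $\mathbf F:\Mc\to\Mc$, let $\mu$ be a probability measure on $\Mc$, and suppose $\Koop$ is bounded on $L^2(\mu)$. Fix a linearly independent dictionary $\Dc_\tN=\{\psi_1,\dots,\psi_\tN\}\subset L^2(\mu)$ and data $\x^{(1)},\dots,\x^{(M)}$. For $n\le\tN$, write $\bPsi_n=[\psi_1,\dots,\psi_n]$ and let $\Fc_n$ be the span of these functions. The $M\times n$ matrices $\bPsi_n(\X)$ and $\bPsi_n(\Y)$ have rows $\bPsi_n(\x^{(m)})$ and $\bPsi_n(\mathbf F(\x^{(m)}))$. The EDMD matrix and its population version are
\[
K_{n,M}:=\bPsi_n(\X)^+\,\bPsi_n(\Y),\qquad K_n:=\lim_{M\to\infty}K_{n,M},
\]
where $^+$ is the pseudoinverse. As in~\cite{hlcl}, identities between observables are taken to hold at the data points. This is automatic for pointwise identities, and is almost surely true for $L^2$ identities when the data are drawn from $\mu$.

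\begin{assumption}\label{as:rank}
The columns of $\bPsi_\tN(\X)$ are linearly independent.
\end{assumption}

\paragraph{Personalized PageRank.}
Given a row-stochastic matrix $P$, a probability vector $\bs$, and $\alpha\in(0,1)$, the score vector $\pi$ is the unique probability vector with
\begin{equation}\label{eq:stationary}
\pi^\tp(I-\alpha P)=(1-\alpha)\,\bs^\tp .
\end{equation}
PPR takes $\bs$ uniform on a nonempty seed set $\Sc$, and PR takes $\bs$ uniform on all indices.

\paragraph{The selection rule.}
Let $\mathcal R$ divide each row of a nonnegative matrix by its sum. Whenever $\mathcal R$ appears, these sums are assumed positive, so that it is defined. The algorithm forms $P:=\mathcal R(|K_{\tN,M}^\tp|)$, with moduli taken entrywise, and solves~\eqref{eq:stationary}. It then keeps the $N$ highest-scoring observables and refits EDMD on them.

\section{Theoretical results}\label{sec:results}

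We state the results on zero blocks (Section~\ref{sec:block}), detection (Section~\ref{sec:detection}), and sampling error (Section~\ref{sec:finite}), followed by the key lemma (Section~\ref{sec:sketch}). The proofs are in Appendices~\ref{app:proofs} and~\ref{app:finite}. Label the observables so that the target is $\Dc_N=\{\psi_1,\dots,\psi_N\}$, where $1\le N<\tN$. Superscripts $11,12,21,22$ denote the blocks obtained by splitting a matrix after row and column $N$.

\subsection{Zero block structure}\label{sec:block}

\begin{theorem}[{\cite[Theorem~2]{hlcl}}]\label{thm:block}
If Assumption~\ref{as:rank} holds and $\Fc_N$ is $\Koop$-invariant, then $K^{11}_{\tN,M}=K_{N,M}=K_N$ and $K^{21}_{\tN,M}=O$.
\end{theorem}

Thus an invariant target has $P^{12}=O$. For a general target, the leakage is $\norm{P^{12}}_\infty$.

\subsection{Detecting invariant subspaces via PR and PPR}\label{sec:detection}

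Set
\[
Q:=\mathcal R(P^{11}),\qquad R:=(I-\alpha Q)^{-1}=\sum_{k\ge0}\alpha^kQ^k,\qquad \eta:=1-\norm{P^{22}}_\infty .
\]
The matrix $Q$ is called $P^{11,(0)}$ in~\cite{hlcl}. Let $P^{(0)}$ be $P$ with its first $N$ rows replaced by $[\,Q\ \ O\,]$; we need it only to state part (iii) below. \emph{Detection} means that $\min_{i\le N}\pi(i)>\max_{j>N}\pi(j)$. It follows from the stronger property
\begin{equation}\label{eq:strong}
\min_{i\le N}\pi(i)>\sum_{j>N}\pi(j).
\end{equation}

\begin{theorem}[Detection]\label{thm:detection}
Let Assumption~\ref{as:rank} hold and let $\alpha\in(0,1)$.

\smallskip\noindent\textbf{(i) Standard PR.} Put $q_i^\alpha:=\frac{1-\alpha}{N}\sum_{v\le N}R_{vi}$ and $q^\alpha_{\min}:=\min_{i\le N}q_i^\alpha$. The PR vector satisfies~\eqref{eq:strong} if
\begin{equation}\label{eq:pr}
\norm{P^{12}}_\infty<\frac{(1-\alpha)N}{2\alpha\tN}\left[q^\alpha_{\min}-\frac{(\tN-N)(1-\alpha)}{N(1-\alpha+\alpha\eta)}\right].
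\end{equation}

\noindent\textbf{(ii) Multi-seed PPR.} The PPR vector with seeds $\Sc\subset\{1,\dots,N\}$ satisfies~\eqref{eq:strong} if
\begin{equation}\label{eq:ppr}
\norm{P^{12}}_\infty<\frac{(1-\alpha)^2}{2\alpha|\Sc|}\,\min_{i\le N}\sum_{v\in\Sc}R_{vi}.
\end{equation}

\noindent\textbf{(iii) Exact invariance.} Suppose that $\Fc_N$ is $\Koop$-invariant and that the chain $Q$ can reach each $i\le N$ from $\Sc\subset\{1,\dots,N\}$. Then $P^{12}=O$ and~\eqref{eq:ppr} holds. The PPR vectors of $P$ and $P^{(0)}$ are equal and vanish at every $j>N$, and the refitted matrix is $K_{N,M}=K_N$.
\end{theorem}

Theorem~3 of~\cite{hlcl} has $4\alpha$ in place of $2\alpha$ in the denominators of~\eqref{eq:pr} and~\eqref{eq:ppr}, and concludes detection. Since $\norm{P^{12}}_\infty\ge0$, its hypotheses imply ours, so it is contained in Theorem~\ref{thm:detection}. The better constant and~\eqref{eq:strong} could also be extracted from the estimates in~\cite{hlcl} by using their $\ell^1$ bound more carefully. Our main point is that those estimates are not needed.

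\subsection{Finite-sample guarantees}\label{sec:finite}

The next result concerns random data and plays no part in the proof of Theorem~\ref{thm:detection}.

\begin{assumption}\label{as:bounded}
The data are i.i.d.\ with law $\mu$, and $|\psi_i|\le D$ and $|\Koop\psi_i|\le D$ on $\Mc$ for all $i\le\tN$.
\end{assumption}

Let $G:=\int\bPsi_\tN^*\bPsi_\tN\,d\mu$, with least eigenvalue $\lambda>0$, and put $\kappa:=\tN D^2/\lambda$. Obtain $K^{(0)}_\tN$ from $K_\tN$ by replacing the $21$ block with $O$. Let $r^{(0)}_{\min}$ be the least $\ell^1$ norm of a column of $K^{(0)}_\tN$, and set $\varepsilon_0:=\norm{(K_\tN-K^{(0)}_\tN)^\tp}_\infty$. Write $\pi^{(0)}_\pop$ for the score vector of $P^{(0)}_\pop:=\mathcal R(|K^{(0)}_\tN|^\tp)$, with the same $\bs$ and $\alpha$ as $\pi$.

\begin{theorem}[End-to-end bound]\label{thm:finite}
Let Assumptions~\ref{as:rank} and~\ref{as:bounded} hold, let $\rho\in(0,1/2)$, and suppose $M\ge32\kappa^2\log(2\tN/\rho)$. With probability at least $1-2\rho$,
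\[
\norm{\pi-\pi^{(0)}_\pop}_1\le\frac{2\alpha(\varepsilon_0+\varepsilon_M)}{(1-\alpha)\,r^{(0)}_{\min}},
\qquad\text{where}\quad \varepsilon_M:=4\kappa\sqrt{\frac{2\log(2\tN/\rho)}{M}}.
\]
\end{theorem}

This implies~\cite[Theorem~4]{hlcl}, where $\varepsilon_M$ is larger by the factor $\sqrt{\tN}\,(1+\norm{G}_2/\lambda)$.

\subsection{Sketch of proof for Theorem~\ref{thm:detection}}\label{sec:sketch}

Fix $i\le N$ and let $\one_{>N}$ be the indicator vector of the indices $j>N$. We want $\pi^\tp(\be_i-\one_{>N})>0$. This quantity is the discounted average payoff of a walker who earns $1$ at $i$ and pays $1$ outside the target. We guess the payoff from each starting point. Inside the target, we pretend that the walker never leaves. Outside, we pretend that it stays as long as $\eta$ permits and earns nothing afterwards. The guess is
\begin{equation}\label{eq:test}
\bh:=\begin{bmatrix}\bg\\ -c\,\one_{\tN-N}\end{bmatrix},
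\qquad \bg:=(1-\alpha)R\,\be_i,
\qquad c:=\frac{1-\alpha}{1-\alpha+\alpha\eta}.
\end{equation}
Its entries lie in $[-1,1]$, so a step out of the target lowers it by at most $2$. This is the content of our lemma.

\begin{lemma}[Drift inequality]\label{lem:drift}
The vector~\eqref{eq:test} satisfies
\begin{equation}\label{eq:drift}
(I-\alpha P)\,\bh\;\le\;(1-\alpha)(\be_i-\one_{>N})+2\alpha\norm{P^{12}}_\infty\one .
\end{equation}
\end{lemma}

Multiplying by $\pi^\tp$ turns the left side into the known number $(1-\alpha)\bs^\tp\bh$. Conditions~\eqref{eq:pr} and~\eqref{eq:ppr} both say that this number exceeds $2\alpha\norm{P^{12}}_\infty$ for every $i\le N$.

\section{Conclusions}

The detection theorem of~\cite{hlcl} follows from the stationary equation and one drift inequality. In this proof, PR and PPR differ in a single respect: uniform teleportation gives weight to the negative entries of the test vector, while seeds inside the target do not. This accounts for the subtracted term in~\eqref{eq:pr} and its absence from~\eqref{eq:ppr}. The constant $2$ is optimal for PPR. We have not determined the best constant for PR.

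\appendix

\section{Three-state example: the PPR constant is optimal}\label{app:example}

\paragraph{Setup.}
We use a member of the family in~\cite[Appendix~C, Example~A]{hlcl}. Let $N=2$, $\Sc=\{1\}$, and
\[
P=\begin{pmatrix}0&1/2&1/2\\ 1/2&0&1/2\\ 1/3&1/3&1/3\end{pmatrix},
\qquad\text{so that}\quad
\norm{P^{12}}_\infty=\frac12,\qquad
R=\frac1{1-\alpha^2}\begin{pmatrix}1&\alpha\\ \alpha&1\end{pmatrix}.
\]
This chain arises from EDMD. Take $\mathbf F(\x)=P\x$ on $[0,1]^3$, with $\mu$ uniform and $\psi_i(\x)=x_i$. Then $\Koop$ is bounded because $\det P\neq0$, and $K_{3,M}^\tp=P$ under Assumption~\ref{as:rank}.

\paragraph{Failure of detection.}
Subtracting the second coordinate of~\eqref{eq:stationary} from the third gives $\pi(3)-\pi(2)=\alpha\pi(2)/2\ge0$. Hence detection fails for every $\alpha$. If the denominator $2\alpha|\Sc|$ in~\eqref{eq:ppr} is replaced by $\theta\alpha|\Sc|$, the condition becomes
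\[
\frac12<\frac{1-\alpha}{\theta(1+\alpha)}.
\]
For any $\theta\in(0,2)$ this holds when $\alpha$ is small. So no universal constant smaller than $2$ guarantees detection.

\section{Proofs}\label{app:proofs}

\emph{Goal.} We prove Theorems~\ref{thm:block} and~\ref{thm:detection} from the definitions.

\noindent\emph{Strategy.} We multiply the invariance relation by a left inverse, and the drift inequality by $\pi^\tp$.

\subsection{Zero block structure}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
Let $C$ be the matrix of $\Koop|_{\Fc_N}$ in the basis $\Dc_N$. Then
\[
\bPsi_N(\Y)=\bPsi_N(\X)\,C=\bPsi_\tN(\X)\begin{bmatrix}C\\ O\end{bmatrix}.
\]
By Assumption~\ref{as:rank}, both $\bPsi_N(\X)^+$ and $\bPsi_\tN(\X)^+$ are left inverses. Applying the first gives $K_{N,M}=C$. Applying the second gives $K^{11}_{\tN,M}=C$ and $K^{21}_{\tN,M}=O$. Adding data preserves Assumption~\ref{as:rank} and does not change $C$, so $K_N=C$ as well.
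\end{proof}

\subsection{Proof of Theorem~\ref{thm:detection}}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
The matrix $(1-\alpha)R=(1-\alpha)\sum_k\alpha^kQ^k$ is row stochastic, so the entries of $\bg$ and $Q\bg$ lie in $[0,1]$. Also $0<c\le1$.

For $v\le N$, let $\ell_v:=\sum_{j>N}P_{vj}$. Row $v$ of $P^{11}$ is $1-\ell_v$ times row $v$ of $Q$, so
\[
(P\bh)_v=(1-\ell_v)(Q\bg)_v-c\,\ell_v\;\ge\;(Q\bg)_v-2\norm{P^{12}}_\infty .
\]
Since $\bg-\alpha Q\bg=(1-\alpha)\be_i$, this gives row $v$ of~\eqref{eq:drift}.

For $v>N$, we have $(P\bh)_v\ge-c(1-\eta)$ because $\bg\ge0$. Hence
\[
h_v-\alpha(P\bh)_v\;\le\;-c(1-\alpha+\alpha\eta)=-(1-\alpha).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:detection}]
Fix $i\le N$. Multiply~\eqref{eq:drift} by the probability vector $\pi^\tp$, use~\eqref{eq:stationary}, and divide by $1-\alpha$:
\begin{equation}\label{eq:gap}
\pi(i)-\sum_{j>N}\pi(j)\;\ge\;\bs^\tp\bh-\frac{2\alpha}{1-\alpha}\norm{P^{12}}_\infty .
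\end{equation}

\emph{Parts (i) and (ii).} By~\eqref{eq:test},
\[
\bs^\tp\bh=\frac N\tN\left[q_i^\alpha-\frac{\tN-N}{N}\,c\right]\quad\text{for PR},
\qquad
\bs^\tp\bh=\frac{1-\alpha}{|\Sc|}\sum_{v\in\Sc}R_{vi}\quad\text{for PPR}.
\]
So~\eqref{eq:pr}, respectively~\eqref{eq:ppr}, makes the right side of~\eqref{eq:gap} positive for every $i\le N$. This proves~\eqref{eq:strong}.

\emph{Part (iii).} Theorem~\ref{thm:block} gives $K_{N,M}=K_N$ and $P^{12}=O$. Thus $P=P^{(0)}$, and their PPR vectors agree. Since $R_{vi}=\sum_k\alpha^k(Q^k)_{vi}>0$ whenever $v$ reaches $i$, the right side of~\eqref{eq:ppr} is positive, so~\eqref{eq:ppr} holds. Finally, summing~\eqref{eq:stationary} over the coordinates $j>N$ gives $\sum_{j>N}\pi(j)\le\alpha\sum_{j>N}\pi(j)$, so this sum is zero.
\end{proof}

\section{Finite-sample extensions}\label{app:finite}

\emph{Goal.} We prove Theorem~\ref{thm:finite}.

\noindent\emph{Strategy.} Each column of $K_{\tN,M}-K_\tN$ is the inverse empirical Gram matrix times an average of centered vectors. We bound both factors by the Hilbert space Bennett inequality of Pinelis~\cite{pinelis}, in the form below. The passage from matrices to scores uses the same two standard estimates as~\cite{hlcl}, which we reprove; for the PageRank estimate see also~\cite{ipsen}.

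\begin{lemma}[{\cite[Lemma~2]{smale}}]\label{lem:bennett}
Let $\xi_1,\dots,\xi_M$ be independent copies of a random vector $\xi$ in a finite-dimensional Hilbert space, with $\norm{\xi}\le b$ almost surely and $\mathbb E\norm{\xi}^2\le\sigma^2$. For $\delta\in(0,1)$, put $t:=\sqrt{2\log(2/\delta)/M}$. With probability at least $1-\delta$,
\[
\Bigl\|\frac1M\sum_{m=1}^M\xi_m-\mathbb E\xi\Bigr\|\le bt^2+\sigma t .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Write $\bPsi=\bPsi_\tN$ and take $\delta=\rho/\tN$. Then $\varepsilon_M=4\kappa t$, and the hypothesis on $M$ says $t\le1/(4\kappa)$. Also $\kappa\ge1$, since $\lambda\le G_{11}\le D^2$. We apply Lemma~\ref{lem:bennett} a total of $\tN+1$ times, so all its conclusions hold together with probability at least $1-2\rho$.

\emph{Step 1: the Gram matrix.} Let $\widehat G:=M^{-1}\bPsi(\X)^*\bPsi(\X)$. Apply the lemma to $\xi=\bPsi^*\bPsi$ in the Frobenius norm, with $b=\sigma=\tN D^2=\kappa\lambda$. This gives $\norm{\widehat G-G}_2\le2\kappa\lambda t\le\lambda/2$, and hence $\norm{\widehat G^{-1}}_2\le2/\lambda$.

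\emph{Step 2: the columns.} By the law of large numbers, $K_\tN\be_i=G^{-1}\mathbb E[\bPsi^*\Koop\psi_i]$ for each $i\le\tN$. Thus $\bPsi K_\tN\be_i$ is the orthogonal projection of $\Koop\psi_i$ onto $\Fc_\tN$. Both it and the residual $f_i:=\Koop\psi_i-\bPsi K_\tN\be_i$ have $L^2$ norm at most $D$. It follows that $\norm{K_\tN\be_i}_2\le D/\sqrt\lambda$, and so $|f_i|\le(1+\sqrt\kappa)D\le2\kappa D$ pointwise.

The vector $\xi=\bPsi^*f_i$ therefore has mean zero and satisfies the lemma with $\sigma=\sqrt\tN D^2$ and $b=2\kappa\sigma$. Its sample mean has norm at most $2\kappa\sigma t^2+\sigma t\le2\sigma t$. By the normal equations, that mean equals $\widehat G(K_{\tN,M}-K_\tN)\be_i$. Hence
\[
\norm{(K_{\tN,M}-K_\tN)\be_i}_1\le\sqrt\tN\cdot\frac2\lambda\cdot2\sigma t=\varepsilon_M .
\]

\emph{Step 3: the scores.} Let $\mathbf u$ and $\mathbf w$ be corresponding columns of $|K_{\tN,M}|$ and $|K^{(0)}_\tN|$. Then $\norm{\mathbf u-\mathbf w}_1\le\varepsilon_0+\varepsilon_M$. Adding and subtracting $\mathbf u/\norm{\mathbf w}_1$ gives
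\[
\left\|\frac{\mathbf u}{\norm{\mathbf u}_1}-\frac{\mathbf w}{\norm{\mathbf w}_1}\right\|_1
\le\frac{\bigl|\norm{\mathbf w}_1-\norm{\mathbf u}_1\bigr|+\norm{\mathbf u-\mathbf w}_1}{\norm{\mathbf w}_1}
\le\frac{2(\varepsilon_0+\varepsilon_M)}{r^{(0)}_{\min}} .
\]
The last quantity therefore bounds $\norm{P-P^{(0)}_\pop}_\infty$. Put $\mathbf d:=\pi-\pi^{(0)}_\pop$. Subtracting the two stationary equations yields
\[
\mathbf d^\tp=\alpha\,\mathbf d^\tp P+\alpha\,(\pi^{(0)}_\pop)^\tp(P-P^{(0)}_\pop).
\]
Taking $\ell^1$ norms gives $(1-\alpha)\norm{\mathbf d}_1\le\alpha\norm{P-P^{(0)}_\pop}_\infty$, which proves the theorem.
\end{proof}

\end{document}
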